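\documentclass[letterpaper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{\leftrightarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identifying an Effect in a Tree-Shaped Structural Causal Model\\
with Four Extra Variables Is $\forall\R$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear structural causal model (SCM) is tree-shaped if its directed edges form a
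rooted tree. Gupta and Bl\"aser (AAAI 2024) decide in randomized polynomial time
whether a given parameter of such a model is generically identifiable, and van der
Zander has since removed the randomness. We show that tractability is lost when a
constant number of variables is added. Call an additional childless variable with
arbitrarily many parents an \emph{outcome}. For a tree with four outcomes, deciding
whether a given parameter is generically identifiable over the reals is complete
for the universal theory of the reals, and hence $\mathsf{coNP}$-hard. This holds
even if the identification equations have only four complex solutions. Forests
without outcomes remain easy, but for a forest of two trees, two outcomes already
give the same hardness. With two trees and one outcome, deciding whether a parameter
has infinitely many solutions is polynomial-time equivalent to identity testing for
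symbolic determinants.
\end{abstract}

\section{Introduction}

In a linear structural causal model (SCM), random variables $V_0,\dots,V_n$ obey
equations $V_i=\sum_p\lambda_{p,i}V_p+\epsilon_i$ with centered Gaussian errors
$\epsilon_i$. An acyclic mixed graph records which parameters may be nonzero. It has
an edge $p\to i$ for each direct effect $\lambda_{p,i}$ and an edge $i\bi j$ for each
error covariance $\omega_{i,j}$. With $\Lambda=(\lambda_{p,i})$ and
$\Omega=(\omega_{i,j})$, the observed covariance matrix is
\begin{equation}\label{eq:sigma}
  \Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\end{equation}
A parameter is \emph{generically identifiable} if $\Sigma$ determines it for almost
all $(\Lambda,\Omega)$. For example, in the graph $0\to1\to2$ with $1\bi2$, we have
$\lambda_{1,2}=\sigma_{0,2}/\sigma_{0,1}$ unless $\lambda_{0,1}=0$.

Efficient tests such as the half-trek criterion \citep{FDD} and auxiliary cutsets
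\citep{KCB} are sufficient for identifiability but not necessary. Gr\"obner bases
decide whether a rational identifying formula exists \citep{GSS}, and formulas of
bounded degree can be found in quasi-polynomial time \citep{HMS}. \citet{DZBL} decide
generic identifiability in polynomial space. They also prove that \emph{numerical}
identifiability, where $\Sigma$ is part of the input, is hard for the universal theory
of the reals, $\forall\R$. They conjecture that the generic problem is hard for
$\forall\R$ or its complement class.

Much more is known when the directed edges form a rooted tree. \Citet{ZWBL} identify
parameters of such models from cycles of missing bidirected edges. \citet{GB} prove
that each parameter has one, two, or infinitely many solutions, and they determine
the case in randomized polynomial time. \citet{BB} give a faster algorithm, and
\citet{Z} gives a graphical criterion that can be checked deterministically in time
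$O(n^2)$. In all of these results, the bidirected edges are arbitrary.

These algorithms use the fact that every node has a single unknown coefficient. One
might hope that a few exceptional nodes could be treated separately, so that $r$ nodes
with several parents would cost time $n^{g(r)}$ for some function $g$. The mildest
exceptions are \emph{outcomes}: childless nodes, which may depend on many variables of
the tree but influence none of them.

\subsection{Our Results}

We prove that no such extension exists unless $\mathsf{P}=\mathsf{NP}$.

\begin{itemize}
\item For a tree with \emph{four} outcomes, deciding whether a given parameter is
generically identifiable is $\forall\R$-complete (Theorem~\ref{thm:main}).
\item For a forest of two trees, \emph{two} outcomes give the same result
(Theorem~\ref{thm:main}). The second tree alone does no harm: without outcomes, the
classification of Gupta and Bl\"aser extends to all forests (Lemma~\ref{lem:forest}).
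\item For a forest of two trees with \emph{one} outcome, deciding whether a given
parameter has infinitely many solutions is polynomial-time equivalent to Edmonds'
problem, that is, to identity testing for symbolic determinants
(Theorem~\ref{thm:one}). Identity testing can be avoided for trees, but here it cannot.
\end{itemize}

The hard instances of Theorem~\ref{thm:main} are algebraically very simple. They have
four complex solutions, on which the parameter in question takes two values, both
real. For trees, the last step of the algorithm of Gupta and Bl\"aser discards a
spurious second value by an identity test. In our instances, the second value is
spurious exactly when it forces \emph{other} parameters to be non-real. This depends
on the sign of a polynomial that we can choose freely.

Theorem~\ref{thm:main} concerns a single parameter and real solutions, as in the
definitions of \citet{Z} and of generic edge identifiability by \citet{DZBL}. It makes
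no claim about rational identifiability or about identifying all parameters at once.
The in-degree of the outcomes is unbounded in all our results.

Like \citet{DZBL}, we store many unknowns in the edges entering one node. Their
reduction writes the hard instance into the entries of $\Sigma$. We cannot do so,
because we only choose the graph, and every edge of a gadget brings a new generic
coefficient with it. Our basic gadget, the \emph{relay}, is a leaf whose new
coefficient occurs in all of its equations in the same way and therefore cancels.
Relays let us evaluate an arithmetic formula and then take a square root of its value.

\section{Preliminaries}

Let $M=(V,D,B)$ be an acyclic mixed graph with directed edges $D$ and bidirected edges
$B$. A pair of distinct nodes that is not in $B$ is a \emph{missing edge}. The
parameter space $\Theta$ consists of all real $\theta=(\Lambda,\Omega)$ such that
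$\Lambda$ is supported on $D$, and $\Omega$ is positive definite and vanishes on the
missing edges. A statement holds for \emph{generic} $\theta$ if it holds outside the
zero set of a nonzero polynomial.

Fix $\theta$. Following \citet{Z}, we write a competing coefficient matrix as
$\Lambda-T$, where $T=(t_{p,i})$ is supported on $D$. Its residuals are
$R_i=\epsilon_i+\sum_p t_{p,i}V_p$. We call a complex matrix $T$ a \emph{solution} if
\begin{equation}\label{eq:missing}
  \Cov(R_i,R_j)=0\qquad\text{for every missing edge } i\bi j,
\end{equation}
where $\Cov$ is extended bilinearly. The \emph{real} solutions correspond bijectively
to the points of $\Theta$ with the same $\Sigma$ as $\theta$ \citep{FDD}. Indeed, the
new $\Omega$ must be the covariance matrix of the residuals, which is automatically
positive definite.

The parameter $\lambda_{p,i}$ is \emph{generically identifiable} if, for generic
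$\theta$, all real solutions have $t_{p,i}=0$. It is \emph{$2$-identifiable} or
\emph{unidentifiable} if, for generic $\theta$, the entry $t_{p,i}$ takes two or
infinitely many values on the real solutions, respectively. If $p$ is the only parent
of $i$, we write $t_i$ for $t_{p,i}$.

\begin{definition}
$M$ is a \emph{forest} if every node has at most one parent, and a \emph{tree} if in
addition there is only one root. It is a \emph{tree (forest) with $r$ outcomes} if it
becomes a tree (forest) after deleting $r$ childless nodes $y_1,\dots,y_r$. There is no
restriction on $B$.
\end{definition}

\subsection{Results for Trees Extend to Forests}

The following lemma is the baseline for our lower bounds. Its proof is a small
adaptation of the distinction between rank-1 and rank-2 edges by \citet{GB} and of the
reciprocal substitution by \citet{Z}.

\begin{lemma}\label{lem:forest}
In a forest, every $\lambda_{p,i}$ is generically identifiable, $2$-identifiable, or
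unidentifiable. The case can be determined in randomized polynomial time.
\end{lemma}

\begin{proof}
Let $Y_i$ be the variable of the parent of $i$, and put $Y_i=0$ and $t_i=0$ for roots.
With $a_{ij}=\Cov(Y_i,\epsilon_j)$ and $c_{ij}=\Cov(Y_i,Y_j)$, equation
\eqref{eq:missing} reads
\[ a_{ij}t_i+a_{ji}t_j+c_{ij}t_it_j=0. \]
Suppose that $a_{ij}$ is the zero polynomial. Then it also vanishes at the point of
$\Theta$ given by a real solution. This means $\Cov(Y_i,R_j)=c_{ij}t_j=0$, and hence
$a_{ji}t_j=0$. So the equation is either void or can generically be replaced by $t_j=0$.

On every other missing edge, generically $a_{ij}a_{ji}\neq0$, so $t_i=0$ iff $t_j=0$.
Consider a connected component of these edges. If it contains a node with $t_j=0$
forced, then $t$ vanishes on the component. Otherwise, its nonzero solutions are given
by $t_i=1/u_i$, where $u$ has no zero entry and solves the linear equations
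$a_{ij}u_j+a_{ji}u_i+c_{ij}=0$. These define the empty set, a point, or a line on which
no $u_i$ is constant. Counting also $t=0$, we get one, two, or infinitely many values.
The case is determined by minors of the linear system, which have polynomial degree in
$\theta$. Gaussian elimination at a random point therefore finds it with high
probability \citep{Schwartz,Zippel}.
\end{proof}

\subsection{Sign Testing and Identity Testing}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the
existential theory of the reals. Their complements form
$\forall\R\supseteq\mathsf{coNP}$. We use two known results.

\begin{fact}[see \citealp{Mat,SS}]\label{fact:strict}
Given integer polynomials $g_1,\dots,g_N$, written as sums of monomials with exponents
in unary, it is $\exists\R$-complete to decide whether $g_1>0,\dots,g_N>0$ has a real
solution.
\end{fact}

\begin{fact}[{\citealp{Koiran}; see \citealp[Lemma 9]{DZBL}}]\label{fact:dim}
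Given $d$ and a semialgebraic set $S$ described by an existential formula, deciding
whether $\dim S\ge d$ is in $\exists\R$.
\end{fact}

An \emph{arithmetic formula} $f$ is built from variables $x_1,\dots,x_m$ and the
constant $-1$ by binary sums and products. Its size is denoted by $|f|$. By Horner's
rule, an integer has a formula of size linear in its bit length.

\begin{lemma}\label{lem:sign}
Given a formula $f$ for a nonzero polynomial, it is $\forall\R$-hard to decide whether
$f\le0$ on $\R^m$.
\end{lemma}

\begin{proof}
Take an instance of Fact~\ref{fact:strict} with $N\ge2$ and new variables $w_i$. Let
$f=1-\sum_i(g_iw_i^2-1)^2$, which is nonzero at $w=0$. If all $g_i$ are positive at some
point, then $w_i=g_i^{-1/2}$ gives $f=1$. Conversely, $f>0$ implies $g_iw_i^2>0$ for
all $i$.
\end{proof}

\emph{Edmonds' problem} asks whether $\det A$ is the zero polynomial, where the entries
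of $A$ are affine forms with integer coefficients \citep{Edmonds}. Computing the
generic rank of a matrix of such forms reduces to it by bordering the matrix with new
variables. Random evaluation solves the problem. \citet{Goel} derives a deterministic
subexponential identity test from recently announced lower bounds for the permanent,
but we know of no deterministic polynomial-time algorithm.

\section{Flows and Relays}\label{sec:relays}

All our models have three kinds of nodes.
\begin{itemize}
\item The \emph{base nodes} form a forest. There are no bidirected edges between them.
\item A \emph{relay} $j$ is a childless node with one parent $p(j)$, which is a base
node. It has a \emph{port} $k(j)$, a base node that is not an ancestor of $j$. The base
nodes joined to $j$ by a bidirected edge are exactly its ancestors and its port.
\item The \emph{outcomes} $y_1,\dots,y_r$ are childless, and their parents are base nodes.
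\end{itemize}
A base node is a parent of an outcome only if we say so. A bidirected edge between two
relays, or between an outcome and any other node, is \emph{present} unless we declare
it missing.

Every model contains the following frame. There is a root $0$ with base children
$q_0,\dots,q_m$ and, if $r\ge2$, one more base child $q$. These nodes have no base
children of their own. The root $0$ is a parent of every outcome, and all edges
$0\bi y_\nu$ are missing. The node $q$ is a parent of $y_1$ and $y_2$.

We declare edges at relays missing in only two situations:
\begin{itemize}
\item $j\bi y_\nu$, where $p(j)\in\{q_0,\dots,q_m,q\}$;
\item $j\bi j'$, where the two relays lie in different trees and the port of each is an
ancestor of the other.
\end{itemize}

\subsection{Normalization}

Rescaling the variables $V_i$ by nonzero reals preserves $\Theta$. It maps solutions
bijectively to solutions and multiplies each $t_{p,i}$ by a nonzero real. For generic
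$\theta$, we first divide each base variable by the product of the coefficients on the
path from its root, as \citet{Z} does. We then rescale the outcomes. This yields
\[
  \lambda_{p,k}=1\ \text{ for all edges between base nodes},\qquad
  \omega_{q_0,y_\nu}=1\ \text{ for all }\nu .
\]
From now on, all parameters are normalized in this way. They are rational functions of
the original ones, and normalizing a second time changes nothing. We also assume
$\omega_{k(j),j}\ne0$ for every relay, which holds generically.

\begin{observation}\label{obs:free}
Apart from $\omega_{q_0,y_\nu}=1$, the covariances on the bidirected edges at base nodes
can be prescribed arbitrarily, with all base errors of variance $1$. To make $\Omega$
positive definite, choose the remaining variances large.
\end{observation}

\subsection{The Equations}

For a base node $k$, define the \emph{flow}
$\tau_k=(\tau_k^1,\dots,\tau_k^r)$ by $\tau_k^\nu=\sum_l t_{l,y_\nu}$. The sum is over
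the parents $l$ of $y_\nu$ in the subtree of $k$, including $k$. For a relay $j$, define
the \emph{signal} $\xi_j=-t_j/\omega_{k(j),j}$. If $q$ is present, we abbreviate
\[
  z_\nu=\omega_{q,y_\nu},\qquad d_\nu=\omega_{q,q}\tau_q^\nu,\qquad
  s_j=-\frac{\omega_{q,j}}{\omega_{q,q}\,\omega_{k(j),j}}\quad\text{if }p(j)=q .
\]
Here $z_\nu$ and $s_j$ depend only on $\theta$, whereas $d_\nu$ is an unknown.

\begin{lemma}\label{lem:eq}
Passing to flows and signals is a bijection from the solutions to the families
$(\tau,\xi)$ with the following properties. Real solutions correspond to real families.
\begin{enumerate}
\item[(F)] If $k$ is not a parent of $y_\nu$, then $\tau_k^\nu=\sum_c\tau_c^\nu$, summed
over the base children $c$ of $k$.
\item[(Z)] If $k$ is a base node and $k\bi y_\nu$ is missing, then $\tau_k^\nu=0$.
\item[(R)] If $j$ is a relay and $j\bi y_\nu$ is missing, then
\[
 \tau_{k(j)}^\nu=
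 \begin{cases}
   \omega_{q_i,y_\nu}\,\xi_j & \text{if } p(j)=q_i,\\
   (s_j+\xi_j)(z_\nu+d_\nu)-s_jz_\nu & \text{if } p(j)=q.
 \end{cases}
\]
\item[(L)] If $j,j'$ are relays and $j\bi j'$ is missing, then $\xi_j=-\xi_{j'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each base variable is the sum of its own error and the errors of its ancestors, and
base errors are uncorrelated. Let $k$ be a base node with parent $p$, and assume
inductively that $R_p=\epsilon_p$. The missing edge $k\bi p$ gives $t_k\omega_{p,p}=0$.
Thus the equations between base nodes say exactly that $R_k=\epsilon_k$ for all base
nodes $k$.

We recover $t_{k,y_\nu}=\tau_k^\nu-\sum_c\tau_c^\nu$ from the flows, so (F) describes
exactly the flows that can occur. The remaining residuals are
\[
  R_{y_\nu}=\epsilon_{y_\nu}+\sum_k\tau_k^\nu\epsilon_k,\qquad
  R_j=\epsilon_j+t_jV_{p(j)} .
\]
A missing edge between a relay $j$ and a base node $k$ gives no condition, because $k$
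is not an ancestor of $j$. A missing edge $k\bi y_\nu$ gives
$\omega_{k,k}\tau_k^\nu=0$, which is (Z). In particular, $\tau_0=0$.

Let $j\bi y_\nu$ be missing and $p=p(j)$. We have $V_p=\epsilon_0+\epsilon_p$,
$\omega_{0,y_\nu}=0$, and $\tau_0=0$. So the equation of this edge is
\[
  \omega_{k(j),j}\,\tau^\nu_{k(j)}+\omega_{p,j}\,\tau_p^\nu
  +t_j\,(\omega_{p,y_\nu}+\omega_{p,p}\tau_p^\nu)=0 .
\]
Dividing by $\omega_{k(j),j}$ gives (R), since $\tau_{q_i}=0$ by (F).

Finally, let $j\bi j'$ be missing. The variables $V_{p(j)}$ and $V_{p(j')}$ are
uncorrelated, since they lie in different trees. The only summand of $V_{p(j)}$ that is
correlated with $\epsilon_{j'}$ is $\epsilon_{k(j')}$, and symmetrically. So the equation
is $t_j\,\omega_{k(j'),j'}+t_{j'}\,\omega_{k(j),j}=0$, which is (L).
\end{proof}

\section{Testing a Sign}

The second case of (R) is our only nonlinear equation. Two relays and two outcomes
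yield four such products, and these suffice to take a square root.

\begin{lemma}\label{lem:root}
Let $\kappa,\varphi,s_1,s_2,z_1,z_2$ be real with $\kappa\varphi\neq0$. Put
$U_\mu=s_\mu/\kappa+z_\mu$ and assume $U_1^2\ne\varphi U_2^2$. For $\mu,\nu\in\{1,2\}$, let
$P_{\mu\nu}=(s_\mu+\kappa d_\mu)(z_\nu+d_\nu)-s_\mu z_\nu$. Then the system
\begin{equation}\label{eq:root}
  P_{11}+\varphi P_{22}=0,\qquad P_{12}+P_{21}=0
\end{equation}
has exactly four solutions $(d_1,d_2)\in\C^2$. Two are real and have $P_{11}=0$. The other
two have $P_{11}=\kappa(\varphi U_2^2-U_1^2)/4\neq0$. They are real if $\varphi>0$ and
non-real if $\varphi<0$.
\end{lemma}

\begin{proof}
Substitute $X_\mu=U_\mu+2d_\mu$. Then
\begin{align*}
  P_{\mu\mu}&=\kappa\,d_\mu(U_\mu+d_\mu)=\tfrac{\kappa}{4}\,(X_\mu^2-U_\mu^2),\\
  P_{12}+P_{21}&=\kappa\,(U_1d_2+U_2d_1+2d_1d_2)=\tfrac{\kappa}{2}\,(X_1X_2-U_1U_2).
\end{align*}
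Choose $\gamma\in\C$ with $\gamma^2=\varphi$. The system is equivalent to the two equations
$(X_1\pm\gamma X_2)^2=(U_1\pm\gamma U_2)^2$. Both right-hand sides are nonzero, so there
are four solutions:
\[
  (X_1,X_2)=\pm(U_1,U_2)\qquad\text{and}\qquad (X_1,X_2)=\pm(\gamma U_2,\;U_1/\gamma).
\]
Since $(U_1,U_2)\neq0$, the last two are real iff $\gamma$ is real. The values of $P_{11}$
follow from the first display.
\end{proof}

We want $\varphi$ to be the value of a given formula.

\begin{definition}\label{def:encode}
A model with a distinguished parameter $\lambda^*$ \emph{encodes} a nonzero polynomial
$f$ if there is a rational map $\theta\mapsto x(\theta)$ from $\Theta$ onto $\R^m$ such
that for generic $\theta$:
\begin{enumerate}
\item there are exactly four solutions;
\item two of them are real and leave $\lambda^*$ unchanged;
\item the other two change $\lambda^*$ by the same nonzero real number, and each of them
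is real iff $f(x(\theta))>0$.
\end{enumerate}
\end{definition}

Both of our encodings use three \emph{product relays} $j_0,j_1,j_2$ with parent $q$. Their
ports $k_0,k_1,k_2$ are parents of $y_1$ and $y_2$ and have no base children. The edges
from the product relays to $y_1$ and $y_2$ are missing. Write $s_\mu,\xi_\mu$ for
$s_{j_\mu},\xi_{j_\mu}$. By (R),
\begin{equation}\label{eq:product}
  \tau_{k_\mu}^\nu=Q_{\mu\nu}:=(s_\mu+\xi_\mu)(z_\nu+d_\nu)-s_\mu z_\nu
  \qquad(\mu=0,1,2;\ \nu=1,2).
\end{equation}
We will force $\xi_0=0$, so that $Q_{0\nu}=s_0d_\nu$. This gives access to $d_1$ and $d_2$
with one \emph{common} generic factor, as Lemma~\ref{lem:root} requires. The distinguished
parameter is $\lambda^*=\lambda_{k_1,y_1}$. Its deviation is $t_{k_1,y_1}=Q_{11}$.

\section{Formulas in One Tree}

In this section, $r=4$ and $0$ is the only root. Flows are vectors in $\C^4$, with unit
vectors $e_1,\dots,e_4$. We put $x_i=-\omega_{q_i,y_2}/\omega_{q_i,y_1}$ and represent a
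number $v$ by one of the lines
\[ L_{ab}(v)=\C\cdot(e_a-v\,e_b),\qquad a\ne b. \]
Computing by joins and intersections of subspaces goes back to von Staudt. Evaluating
formulas with a constant number of registers is in the spirit of \citet{BC}.

A \emph{module} consists of a base node $k$, its base descendants, and the relays with
ports among these nodes. It \emph{realizes} a line $L$ if the flows and signals in the
module that satisfy its conditions (F), (Z), (R) correspond bijectively, via $\tau_k$,
to the points of $L$. We use two constructions.

\paragraph{Leaves.}
Let $\emptyset\ne J\subseteq\{1,2,3,4\}$. Take a base node $k$ without base children and
make it a parent of $y_\nu$ for $\nu\in J$. Add a relay $j$ with parent $q_i$ and port $k$,
and let $j\bi y_\nu$ be missing for $\nu\in J$. By (F) and (R),
$\tau_k=\xi_j\sum_{\nu\in J}\omega_{q_i,y_\nu}e_\nu$. With $i=0$, this realizes every
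$L_{ab}(-1)$, and also $\C\cdot(e_1+e_2+e_3)$. With $i\geq1$ and $J=\{1,2\}$, it realizes
$L_{12}(x_i)$.

\paragraph{Moves.}
Given a base node $k$ and a separate module realizing $L_{ab}(v)$, make $k$ and the top of
that module the children of a new base node $k'$. Let $k'\bi y_a$ be missing. By (F),
$\tau_{k'}=\tau_k+\alpha(e_a-ve_b)$ for some $\alpha$, and (Z) says $\alpha=-\tau_k^a$.
Hence every value of $\tau_k$ has a unique extension, and
\[ \tau_{k'}=\tau_k-\tau_k^a\,e_a+v\,\tau_k^a\,e_b . \]
We call this \emph{moving coordinate $a$ to $b$ with factor $v$}.

\begin{lemma}\label{lem:formula}
For every formula $f$ and all $a\ne b$, one can construct a module with $O(|f|)$ nodes that
realizes $L_{ab}(f(x))$ for generic $\theta$.
\end{lemma}

\begin{proof}
Let $a,b,c$ be distinct. Moving $a$ to $b$ with factor $v$ maps $L_{ca}(u)$ bijectively onto
$L_{cb}(uv)$. So modules for $L_{ca}(u)$ and $L_{ab}(v)$ combine into one for $L_{cb}(uv)$.
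From the leaves for $-1$, we obtain all lines $L_{ab}(1)$. Multiplying by $1$ on the left or
right replaces either index by an unused one. We can therefore pass between any two index
pairs with $O(1)$ extra nodes.

For a sum, start from $\C\cdot(e_1+e_2+e_3)$. Move $2$ to $4$ with factor $u$, and then $3$ to
$4$ with factor $v$. This maps the line bijectively onto $L_{14}(-u-v)$, and it remains to
multiply by $-1$. The lemma follows by induction, as each gate uses the modules of its two
inputs once and adds $O(1)$ nodes.
\end{proof}

\begin{lemma}\label{lem:four}
Given a formula $f$ for a nonzero polynomial, one can construct in polynomial time a tree
with four outcomes and $O(|f|)$ nodes that encodes $f$.
\end{lemma}

\begin{proof}
Take the three product relays and declare their edges to $y_3$ missing as well. Make $k_1$
and $k_2$, but not $k_0$, parents of $y_3$. By (F), $d_3=0$, so (R) gives
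$\tau_{k_\mu}^3=z_3\xi_\mu$. Also $\tau_{k_0}^3=0$ by (F), so generically $\xi_0=0$. Thus
\[
  \tau_{k_0}=(s_0d_1,\,s_0d_2,\,0,\,0),\qquad
  \tau_{k_\mu}=(Q_{\mu1},\,Q_{\mu2},\,z_3\xi_\mu,\,0)\quad(\mu=1,2).
\]
Above $k_0$, move $1$ to $3$ and $2$ to $4$, both with factor $-1$. Above $k_2$, move $3$ to
$4$, then $1$ to $3$, then $2$ to $1$, and then $3$ to $2$. The third of these four moves has
factor $f(x)$, using Lemma~\ref{lem:formula}, and the others have factor $1$.

Make $k_1$ and the tops of these two chains the children of a new base node $k_*$. Attach
$k_*$ to the root, and declare all edges $k_*\bi y_\nu$ missing. Conditions (F) and (Z) at
$k_*$ say
\[
  (Q_{11},\,Q_{12},\,z_3\xi_1,\,0)+(f(x)Q_{22},\,Q_{21},\,0,\,z_3\xi_2)
  +(0,\,0,\,-s_0d_1,\,-s_0d_2)=0 .
\]
There is no condition (F) at the root, since it is a parent of all outcomes.

The last two coordinates give $\xi_\mu=\kappa d_\mu$ with $\kappa=s_0/z_3$. Hence
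$Q_{\mu\nu}=P_{\mu\nu}$ for $\mu,\nu\in\{1,2\}$, and the first two coordinates are
\eqref{eq:root} with $\varphi=f(x)$. All flows and signals are uniquely determined by
$(d_1,d_2)$, and they are real if $(d_1,d_2)$ is.

By Observation~\ref{obs:free}, the tuple $(x,s_0,s_1,s_2,z_1,z_2,z_3)$ attains every real
value. So $x$ is onto, and $\kappa$, $\varphi$, and $U_1^2-\varphi U_2^2$ are nonzero rational
functions of $\theta$. Thus Lemma~\ref{lem:root} applies for generic $\theta$ and gives the
three properties of Definition~\ref{def:encode}.
\end{proof}

\section{Linear Systems in Two Trees}

In the previous section, all information had to travel through the four coordinates of
the flows. A second tree lets us use (L) to copy any number of signals. In this section,
$r\in\{1,2\}$ and there is a second root $0'$. We put $x_i=\omega_{q_i,y_1}$, so $x_0=1$.

\paragraph{Unknowns.}
An unknown $\zeta$ is the signal of a relay $h_\zeta$ with parent $0$ and port $0'$. Let
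$p\in\{q_0,\dots,q_m,q\}$, and let $k$ be a base node in the tree of $0'$. To
\emph{connect} a relay $j$ with parent $p$ and port $k$ to $\zeta$, add a relay $j'$ with
parent $k$ and port $0$. Declare $j\bi j'$ and $j'\bi h_\zeta$ missing. Both edges are of the
kind permitted in Section~\ref{sec:relays}, and (L) gives $\xi_j=-\xi_{j'}=\zeta$.

\begin{lemma}\label{lem:linear}
Any homogeneous linear system in such unknowns, with coefficients given by formulas in
$x_1,\dots,x_m$, can be imposed by adding a number of nodes linear in its size. Only the
outcome $y_1$ is needed. All new flows and signals are determined by the original unknowns
and are real if these are.
\end{lemma}

\begin{proof}
First consider an equation $E$ of the form $\sum_l x_{i_l}\zeta_l=0$ with $0\le i_l\le m$. Add
a base child $k_E$ of $0'$, and let $k_E\bi y_1$ be missing. For each $l$, add a base child
$c_l$ of $k_E$ that is a parent of $y_1$. Also add a relay with parent $q_{i_l}$ and port
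$c_l$, connect it to $\zeta_l$, and let its edge to $y_1$ be missing. By (R),
$\tau_{c_l}^1=x_{i_l}\zeta_l$. So (F) and (Z) at $k_E$ are equivalent to $E$. The remaining new
flows, and the flow at $0'$, are determined by (F) and occur in no other condition.

General coefficients are handled by auxiliary unknowns, much as in the simulation of
formulas by determinants \citep{Valiant}. We express $\zeta'=g\zeta$ by induction on the
formula $g$. For $g=-1$, use $\zeta+\zeta'=0$. For $g=x_i$, use $x_i\zeta+\zeta''=0$ and
$\zeta''+\zeta'=0$. For a product, compose the two systems. For $g=g_1+g_2$, express
$\zeta_1=g_1\zeta$ and $\zeta_2=g_2\zeta$, and add $\zeta_1+\zeta_2+\zeta''=0$ and
$\zeta''+\zeta'=0$. Every auxiliary unknown is a uniquely determined real multiple of $\zeta$.
\end{proof}

\begin{lemma}\label{lem:two}
Given a formula $f$ for a nonzero polynomial, one can construct in polynomial time a forest
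of two trees with two outcomes and $O(|f|)$ nodes that encodes $f$.
\end{lemma}

\begin{proof}
Make $k_0,k_1,k_2$ children of $0'$. Connect each product relay $j_\mu$ to an unknown, which we
also call $\xi_\mu$. For $\mu=0,1,2$ and $\nu=1,2$, add a relay with parent $q_0$ and port
$k_\mu$ whose edge to $y_\nu$ is missing, and connect it to a new unknown $\eta_{\mu\nu}$. By (R)
and \eqref{eq:product}, $\eta_{\mu\nu}=Q_{\mu\nu}$. Use Lemma~\ref{lem:linear} to impose
\[
  \xi_0=0,\qquad \xi_1=\eta_{01},\qquad \xi_2=\eta_{02},\qquad
  \eta_{11}+f(x)\,\eta_{22}=0,\qquad \eta_{12}+\eta_{21}=0 .
\]
The first three equations give $\xi_\mu=s_0d_\mu$ for $\mu=1,2$. The last two are then
\eqref{eq:root} with $\kappa=s_0$ and $\varphi=f(x)$. Again, $(d_1,d_2)$ determines all flows and
signals, and they are real if $(d_1,d_2)$ is. Observation~\ref{obs:free} and
Lemma~\ref{lem:root} finish the proof as in Lemma~\ref{lem:four}.
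\end{proof}

\section{The Final Reductions}

\begin{theorem}\label{thm:main}
Deciding whether a given parameter $\lambda_{p,i}$ is generically identifiable is
$\forall\R$-complete
\begin{enumerate}
\item for trees with four outcomes, and
\item for forests of two trees with two outcomes.
\end{enumerate}
Hardness holds even for instances that generically have exactly four complex solutions, on
which $\lambda_{p,i}$ takes exactly two values, both real.
\end{theorem}

\begin{proof}
Let $f$ be an instance of Lemma~\ref{lem:sign}, and encode it by Lemma~\ref{lem:four} or
Lemma~\ref{lem:two}. If $f\le0$ everywhere, then for generic $\theta$, no real solution changes
$\lambda^*$. Otherwise, the set of $\theta$ with $f(x(\theta))>0$ is open, and it is nonempty
because $x$ is onto. At its generic points, a real solution changes $\lambda^*$. So $\lambda^*$ is
generically identifiable iff $f\le0$ on $\R^m$.

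For membership, we argue as \citet{DZBL} do. Let $S$ be the set of $\theta\in\Theta$ for which some
$\theta'\in\Theta$ has the same $\Sigma$ and a different $\lambda_{p,i}$. This set has an existential
description of polynomial size: quantify over $\theta'$, $\Sigma$, and Cholesky factors of $\Omega$
and $\Omega'$, and write \eqref{eq:sigma} as $(I-\Lambda)^T\Sigma(I-\Lambda)=\Omega$. Generic
identifiability fails iff $\dim S\ge\dim\Theta=|V|+|D|+|B|$. By Fact~\ref{fact:dim}, this is a
problem in $\exists\R$.
\end{proof}

\begin{corollary}
In both classes, generic identifiability of a parameter has no randomized polynomial-time
algorithm unless $\mathsf{NP}\subseteq\mathsf{BPP}$. It has no complete criterion with
polynomial-time checkable certificates unless $\mathsf{NP}=\mathsf{coNP}$. Under the exponential
time hypothesis, it cannot be decided in time $2^{o(n)}$.
\end{corollary}

\begin{proof}
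The first two claims follow from $\mathsf{coNP}$-hardness. For the third, take a $3$-CNF with $N$
clauses. Require $4<x_i^2<9$ for each variable. For each clause, require
$\ell_1+\ell_2+\ell_3+5>0$, where a literal is read as $x_i$ or $-x_i$. Given the first conditions,
this inequality holds iff some $\ell_a$ is positive. The proof of Lemma~\ref{lem:sign} turns the
system into a formula of size $O(N)$, so the model has $O(N)$ nodes. Under the hypothesis,
satisfiability cannot be decided in time $2^{o(N)}$ \citep{IPZ}.
\end{proof}

\begin{remark}
Two structural properties of trees also fail in both classes. In a tree, a generically
identifiable parameter is a rational function of $\Sigma$ \citep{Z}. For $f=-1$, our parameter
$\lambda^*$ is generically identifiable but is no such function, because an identity
$a(\Sigma)\lambda^*=b(\Sigma)$ would also hold at the complex solutions. For $f=x_1$, the parameter
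has one value on one open set and two values on another, so the trichotomy of
Lemma~\ref{lem:forest} fails. For general graphs, a varying number of real solutions was already
observed by \citet{FDD}.
\end{remark}

\begin{theorem}\label{thm:one}
For forests of two trees with one outcome, deciding whether a given parameter is unidentifiable
is equivalent to Edmonds' problem under deterministic polynomial-time Turing reductions. Hardness
holds even if the parameter is promised to be either generically identifiable or unidentifiable.
\end{theorem}

\begin{proof}
Let $A(x)$ be an $N\times N$ instance of Edmonds' problem. Extend the list of variables by
$x'_1,\dots,x'_N$. With $r=1$, use Lemma~\ref{lem:linear} to impose
\[
  A(x)\,(\zeta_1,\dots,\zeta_N)^T=0,\qquad \zeta_0=\sum_{l=1}^Nx_l'\,\zeta_l .
\]
The solutions of the model correspond to those of this system. By Observation~\ref{obs:free},
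$(x,x')$ is generic if $\theta$ is. Consider the edge $0\to h_{\zeta_0}$. The deviation of its
parameter is a nonzero multiple of $\zeta_0$. If $\det A\not\equiv0$, then generically $T=0$ is the
only solution. If $\det A\equiv0$, then $A$ has a nonzero polynomial kernel vector $v(x)$. Since
$\sum_lx_l'v_l(x)$ is a nonzero polynomial, $\zeta_0$ generically takes every real value.

The converse is the usual Jacobian test and works for every acyclic mixed graph. With
$G=(I-\Lambda)^{-1}T$, the residuals have covariance matrix $(I+G)^T\Omega(I+G)$. So the kernel of
the differential of $\theta\mapsto\Sigma$ can be identified with the space of pairs $(T,G)$, with $T$
supported on $D$, that satisfy
\begin{equation}\label{eq:tangent}
  (I-\Lambda)G=T,\qquad (G^T\Omega+\Omega G)_{i,j}=0\quad\text{for all missing edges }i\bi j .
\end{equation}
Suppose that $t_{p,i}$ vanishes on this space for generic $\theta$. By the Jacobian criterion,
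$\lambda_{p,i}$ is then algebraic over $\R(\Sigma)$, so it generically has finitely many values.
Otherwise, by the constant rank theorem, the points with the same $\Sigma$ as a generic $\theta$
locally form a real manifold on which $\lambda_{p,i}$ has nonzero derivative. It is then
unidentifiable. We are in the second case iff adding the equation $t_{p,i}=0$ raises the generic
rank of \eqref{eq:tangent}. The coefficients of this system are integer affine forms in $\theta$,
so both rank computations reduce to Edmonds' problem.
\end{proof}

For forests, this leaves one case open. With a single outcome, Theorem~\ref{thm:one} gives only a
lower bound for generic identifiability, and we do not know whether the problem is in
$\mathsf{BPP}$. For a single tree, we do not know whether fewer than four outcomes suffice for
$\mathsf{coNP}$-hardness.

\end{document}
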